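# The Price of a Threshold: Error Exponents for General Halfspaces under Nearly Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Kane, Liu and Zarifis gave a tester-learner for general halfspaces with error $\widetilde O(\sqrt{\mathrm{opt}})+\epsilon$ under the Gaussian distribution. They asked for error $O(\mathrm{opt})+\epsilon$, and for broader classes of marginals. We show that these two goals conflict arbitrarily close to the Gaussian.

Suppose every two-dimensional marginal density lies between Gaussian profiles of variance $1$ and $\kappa$. Homogeneous halfspaces are then learnable to error $O(\mathrm{opt})+\epsilon$. For general halfspaces, the critical error is
$$\mathrm{opt}^{\frac23+\frac1{3\kappa}}.$$
One linear program attains it, up to logarithms, from a number of samples linear in the dimension. For every $\kappa>1$, a larger exponent is W[1]-hard for proper learners, and it forces even improper statistical query learners to use nearly quadratically many samples. Error $\widetilde O(\mathrm{opt})+\epsilon$ has superpolynomial statistical query complexity. We also give a tester-learner for the whole class with error $O(\mathrm{opt}^{3/5-\delta})+\epsilon$.

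## 1 Introduction

A general halfspace on $\mathbb R^d$ is a classifier $h(\mathbf x)=\mathrm{sign}(\mathbf w\cdot\mathbf x+b)$, with the convention $\mathrm{sign}(0)=1$. It is *homogeneous* if $b=0$. Under adversarial label noise, the learner sees samples from a distribution $D$ on $\mathbb R^d\times\{\pm1\}$ and competes with $\mathrm{opt}$, the least error of a halfspace. Without assumptions on the marginal $D_{\mathbf x}$, this task is believed to be intractable [Dan16].

For homogeneous halfspaces, mild assumptions suffice. Error $O(\mathrm{opt})+\epsilon$ is achievable under every *well-behaved* marginal, meaning one whose two-dimensional densities are bounded below near the origin and above by a decaying envelope ([DKTZ20]; see [Zhe26] for a version without isotropy). For general halfspaces, the same error is known under the Gaussian [DKS18, DKTZ22] and under log-concave marginals [Zhe26]. From concentration and anti-concentration alone, the known guarantees are of square-root type [DKS18, FCG21].

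Testable learning asks in addition that the algorithm can be trusted when the assumption on the marginal fails.

**Definition 1.1** (Learners and Tester-Learners [RV23, GKSV23]). Let $\mathcal G$ be a class of marginals and $\gamma\in(0,1]$. Call a hypothesis *good* if its error is at most $C\,\mathrm{opt}^\gamma+\epsilon$, where $C$ is independent of $d$, $\epsilon$ and $D$.

- A *learner with exponent $\gamma$* outputs a good hypothesis with probability at least $2/3$ whenever $D_{\mathbf x}\in\mathcal G$.
- A *tester-learner with exponent $\gamma$* accepts with probability at least $9/10$ whenever $D_{\mathbf x}\in\mathcal G$. For every $D$, the probability that it accepts and outputs a hypothesis that is not good is at most $1/10$.

An algorithm is *proper* if it outputs a halfspace. Every tester-learner is a learner.

Homogeneous halfspaces have efficient tester-learners with exponent $1$, both for the Gaussian [DKK+23] and well beyond it [GKSV23]. For general halfspaces, Diakonikolas, Kane, Liu and Zarifis [DKLZ24] obtained a proper tester-learner for the Gaussian with error $\widetilde O(\sqrt{\mathrm{opt}})+\epsilon$. Their method is a reduction to nearly homogeneous halfspaces. They left open both a better error and more general marginals. If a lossless version of their reduction worked beyond the Gaussian, both would follow. This raises the question:

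> *Under marginals for which homogeneous halfspaces admit error $O(\mathrm{opt})$, how much must a threshold cost?*

We study it on a family of classes that starts at the Gaussian. Let $\varphi(\mathbf r)=e^{-\|\mathbf r\|^2/2}/(2\pi)$ on $\mathbb R^2$.

**Definition 1.2** (Nearly Gaussian Marginals). For $\kappa\ge1$, the class $\mathcal G_\kappa$ consists of the distributions on $\mathbb R^d$, $d\ge2$, whose projection onto every two-dimensional subspace has a density $p$ with
$$\tfrac12\varphi(\mathbf r)\le p(\mathbf r)\le 2\varphi(\mathbf r/\sqrt\kappa).$$
We write $\alpha=\alpha(\kappa)=\frac23+\frac1{3\kappa}$.

These marginals are subgaussian and well-behaved, so homogeneous halfspaces have exponent $1$ for every $\kappa$. Our main result is that general halfspaces do not. Statistical query (SQ) algorithms are defined in Section 1.3.

**Theorem 1.3** (Lower Bounds for General Halfspaces). *Fix $\kappa>1$. The following hold for learners, and hence for tester-learners, for $\mathcal G_\kappa$.*

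*(a) Let $\gamma>\alpha$ and $c\in(0,1)$. For every SQ learner with exponent $\gamma$, proper or not, there is a constant $\epsilon>0$ at which, for all large $d$, it makes $2^{d^{\Omega(c)}}$ queries or uses tolerance below $d^{-1+c}$.*

*(b) Let $\delta>0$ be small. Every SQ learner with exponent $1-\delta$, proper or not, has complexity $(d/\epsilon)^{\widetilde\Omega_\kappa(1/\delta)}$ for infinitely many pairs $(d,\epsilon)$.*

*(c) Let $\gamma>\alpha$. No proper learner with exponent $\gamma$ runs in time $\mathrm{poly}(d/\epsilon)$, unless every problem in W[1] has a randomized fixed-parameter algorithm.*

*Parts (b) and (c) hold even if the learner is given the marginal.*

The tolerance in (a) corresponds to $d^{2-2c}$ samples. The exponent in (a) and (c) is sharp, and the square root can be improved even with a tester.

**Theorem 1.4** (Upper Bounds). *Fix $\kappa\ge1$.*

*(a) A proper learner for $\mathcal G_\kappa$ achieves error $O(\mathrm{opt}^{\alpha}\log^2(2/\mathrm{opt}))+\epsilon$. It draws $d\cdot\mathrm{poly}(1/\epsilon)$ samples and solves one linear program.*

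*(b) For every fixed $\delta\in(0,3/5)$, there is a proper $\mathrm{poly}(d/\epsilon)$-time tester-learner for $\mathcal G_\kappa$ with exponent $3/5-\delta$.*

We know of no earlier computational lower bound that separates the error exponents of general and homogeneous halfspaces under adversarial label noise. Separations of other kinds are known for Massart noise [DKK+22] and distribution shift [KSV24]. Section 4 lists what remains open.

### 1.1 Why earlier lower bounds do not suffice

**Hard instances for regular marginals.** Gaussian and log-concave marginals admit error $O(\mathrm{opt})+\epsilon$, so hard instances with such marginals cannot give a polynomial loss. The $\Omega(\sqrt{\mathrm{opt}})$ lower bound of [JAA+22] uses a well-behaved marginal, but it concerns only logistic regression.

**Distribution-free hard instances.** One could mix an instance from [ABSS97, Dan16, DKM19] into a Gaussian. Near the origin this achieves nothing, because the Gaussian part already determines the halfspace to accuracy $O(\mathrm{opt})$. The density bound also limits the mass of an instance in terms of its margin. An exact exponent therefore needs a sharp relation between margin and noise, which those constructions do not provide.

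### 1.2 Overview of Techniques

**Hiding an instance in the tail.** The algorithm of [DKLZ24] localizes around a point of the separating hyperplane, at some distance $t$ from the origin. In $\mathcal G_\kappa$, the density there may be anywhere between $e^{-t^2/2}$ and $e^{-t^2/(2\kappa)}$. We fill this room with a hard instance, which we call a *core*. The Gaussian part is too thin there to reveal the halfspace.

**The exponent.** A core with margin $s$ can be smoothed at scale about $s$, so the two-dimensional density bound allows it mass $s^2e^{-t^2/(2\kappa)}$. We build cores that are hard although only about an $s$ fraction of this mass is mislabeled. The Gaussian mass beyond the hyperplane is also noise. Balancing the two gives $\mathrm{opt}\approx s^3e^{-t^2/(2\kappa)}\approx e^{-t^2/2}$, and the learner's error is $\mathrm{opt}/s=\mathrm{opt}^\alpha$.

**Three cores.** The first uses the hidden-direction method of [DKS17]. The second represents a parity by a low-degree polynomial on the middle layers of the cube, an idea from [Dan16]. The third routes a flow through a layered random graph with a Set Cover instance at every vertex. Related amplifications of monotone problems appear in [AR08, CMV23]. To respect the density bound, we impose each flow constraint at every dyadic margin, with less weight at smaller margins.

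**The upper bounds.** We minimize $\mathbf E|F|$ over affine $F$ subject to $\mathbf E[yF]=1$, a normalization used in [PV13]. Optimality forces most mistakes to lie near *both* the learned hyperplane and the optimal one. The two-dimensional density bound then improves $1/2$ to $2/3$.

### 1.3 Preliminaries

For a finite measure $\nu$ on labeled points, $|\nu|$ is its mass and $\mathrm{err}_\nu(h)$ is the mass that $h$ misclassifies. For $F(\mathbf x)=\mathbf w\cdot\mathbf x+b$, let $\|F\|=\|(\mathbf w,b)\|_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $\kappa$ (and on $\delta$ in Appendix B). As usual, we suppress the rounding of real numbers to polynomially many bits.

An SQ algorithm with tolerance $\tau$ submits functions $\psi(\mathbf x,y)\in[-1,1]$ and receives $\mathbf E\psi$ up to an adversarial error of at most $\tau$. Its *complexity* is the maximum of $1/\tau$ and the number of queries. We use a standard form of the correlation argument of [FGR+17].

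**Lemma 1.5.** *Under $P_0$, let the label be uniform and independent of the example. Let $P_1,\dots,P_J$ have densities $1+f_i$ with respect to $P_0$. Suppose that, in $L^2(P_0)$, $\|f_i\|^2\le\chi$ and $|\langle f_i,f_j\rangle|\le\tau^2/2$ for $i\ne j$, where $\tau\le1/4$. Suppose an algorithm makes $Q$ queries of tolerance $\tau$ and, on every $P_i$, finds a possibly randomized hypothesis of error below $1/4$ with probability at least $2/3$. Then $Q+1\ge J\tau^2/(3\chi)$.*

*Proof.* If $j$ indices satisfy $|\langle\psi,f_i\rangle|>\tau$, then for suitable signs
$$j^2\tau^2\le\Big\|\sum\pm f_i\Big\|^2\le j\chi+j^2\tau^2/2.$$
Hence $j\le2\chi/\tau^2$. Let the oracle answer according to $P_0$ whenever this is valid. Fix the algorithm's randomness, and count the error of its output as one more query. For all but $2(Q+1)\chi/\tau^2$ indices, the run is the same as under $P_0$ and the error is at least $1/2-\tau$. Averaging over the randomness proves the claim. ∎

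We also use three published results.

**Fact 1.6** ([DKS17]). Let $A$ be a distribution on $\mathbb R$ whose first three moments agree with those of $\mathcal N(0,1)$. Let $P_{\mathbf v}$ be distributed as $A$ along the unit vector $\mathbf v$, and as an independent standard Gaussian on $\mathbf v^\perp$. If $1+f_{\mathbf v}$ is its density with respect to $\mathcal N(\mathbf 0,\mathbf I)$, then $|\langle f_{\mathbf v},f_{\mathbf v'}\rangle|\le|\mathbf v\cdot\mathbf v'|^4\chi^2(A,\mathcal N(0,1))$.

**Fact 1.7** ([KLM19]). For every computable $g$ with $g(k)>k$, it is W[1]-hard, with parameter $k$, to distinguish set systems that have a cover of size at most $k$ from those with no cover of size less than $g(k)$.

**Fact 1.8** ([DHPT25]). There is an absolute constant $C$ with the following property. Let $X$ have mean zero and satisfy $(\mathbf E|\mathbf v\cdot X|^k)^{1/k}\le s\sqrt k\|\mathbf v\|$ for all $\mathbf v$ and $k\ge1$. Then for every even $m$, the polynomial $(Cs\sqrt m)^m\|\mathbf v\|^m-\mathbf E(\mathbf v\cdot X)^m$ is a sum of squares.

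## 2 Lower Bounds for General Halfspaces

This section proves Theorem 1.3. Throughout, $\kappa>1$ is fixed.

### 2.1 Cores and their Properties

**Definition 2.1** (Core). A *core* is a finite sum $\nu=\sum_i\omega_i\,\mathcal N(\mathbf z_i,\boldsymbol\Sigma_i)\otimes\delta_{y_i}$ on $\mathbb R^d\times\{\pm1\}$, with $\omega_i>0$, such that for some $\sigma_i>0$,
$$\|\mathbf z_i\|\le1,\qquad\sigma_i^2\mathbf I\preceq\boldsymbol\Sigma_i\preceq\mathbf I,\qquad\sum_i\omega_i/\sigma_i^2\le1.$$
A *witness of cost $a$* is a vector $\mathbf u$ with $u_1=1$, $\|\mathbf u\|^2\le2$ and $\nu\{y\,\mathbf u\cdot\mathbf z\le0\}\le a$.

Note that $|\nu|\le1$. For small $a>0$, define $\eta$, $t>0$ and $\mu$ by
$$\eta=e^{-t^2/2}=a^{\kappa/(\kappa-1)},\qquad\mu=t^{-5}e^{-t^2/(2\kappa)}=t^{-5}\eta/a.$$
Let $\Psi(\mathbf z)=(t+z_1/t^2,\ z_2/t,\dots,z_d/t)$, and let $\Psi_*\nu$ be the image of $\nu$ with labels unchanged. Set
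$$D_{\nu,a}=(1-\mu|\nu|)\,\mathcal N(\mathbf 0,\mathbf I)\otimes\delta_{-1}+\mu\,\Psi_*\nu.$$

**Lemma 2.2** (Embedding in a Gaussian Tail). *If $t\ge21$, the marginal of $D_{\nu,a}$ lies in $\mathcal G_\kappa$. If moreover $\nu$ has a witness of cost $a$, then $\mathrm{opt}\le2\eta$.*

*Proof.* The Gaussian part has two-dimensional densities between $\varphi(\mathbf r)/2$ and $\varphi(\mathbf r/\sqrt\kappa)$. It remains to bound the contribution of the core by $\varphi(\mathbf r/\sqrt\kappa)$.

After $\Psi$, component $i$ has a mean of norm at most $t+1/t$, and covariance between $\sigma_i^2t^{-4}\mathbf I$ and $t^{-2}\mathbf I$. Project it onto a plane, and let $s$ be the distance from $\mathbf r$ to the projected mean. The density at $\mathbf r$ is at most $t^4e^{-t^2s^2/2}/(2\pi\sigma_i^2)$. Since $\|\mathbf r\|\le t+1/t+s$,
$$\frac{\|\mathbf r\|^2}{2\kappa}\le\frac{t^2}{2\kappa}+ts+1+s^2+t^{-2}\le\frac{t^2}{2\kappa}+\frac{t^2s^2}{2}+3.$$
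So the density is at most $e^3t^4\sigma_i^{-2}e^{t^2/(2\kappa)}\varphi(\mathbf r/\sqrt\kappa)$. Summing with weights $\mu\omega_i$ gives at most $(e^3/t)\varphi(\mathbf r/\sqrt\kappa)$, as required.

Given a witness $\mathbf u$, take the halfspace defined by
$$\mathbf u\cdot\Psi^{-1}(\mathbf x)=t^2\Big(x_1+t^{-1}\sum_{i\ge2}u_ix_i-t\Big).$$
Its error on the core is at most $\mu a\le\eta$. Its error on the Gaussian part is at most $\Pr[\mathcal N(0,1+t^{-2})\ge t]\le\frac12e^{-(t^2-1)/2}\le\eta$. ∎

**Corollary 2.3.** *Fix $\lambda\in(0,1)$ and a learner with exponent $\gamma>1-\lambda(1-1/\kappa)$. There is $a_0>0$, independent of $d$, with the following property. Suppose $\nu$ has a witness of cost $a\le a_0$, and the learner is run on $D_{\nu,a}$ with $\epsilon=\eta$. Then with probability at least $2/3$, its output $h$ satisfies $\mathrm{err}_\nu(h\circ\Psi)<a^{1-\lambda}$.*

*Proof.* A good hypothesis has error at most $(2C+1)\eta^\gamma$, and its error is at least $\mu\,\mathrm{err}_\nu(h\circ\Psi)$. Using $a=\eta^{1-1/\kappa}$,
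$$\mathrm{err}_\nu(h\circ\Psi)\le(2C+1)\,t^5\,\eta^{\gamma-1+\lambda(1-1/\kappa)}\,a^{1-\lambda}.$$
The factor in front of $a^{1-\lambda}$ tends to zero with $a$. ∎

Since $\alpha=1-\frac13(1-1/\kappa)$, every exponent $\gamma>\alpha$ allows some $\lambda<1/3$.

### 2.2 Finding Hard Cores

**A hidden direction.** Let $s>0$ be small and $\sigma=s/\ln(1/s)$. Let $A_0$ be the distribution on the points $s/2$, $-1/2$, $1$ with probabilities proportional to
$$1,\qquad(4s-s^3)/3,\qquad(s-s^3)/6.$$
Direct substitution shows that its first and third moments vanish. Let $A=A_0*\mathcal N(0,\sigma^2)$, with variance $\varsigma^2$. For small $s$ we have $\sigma^2\le\varsigma^2\le1$.

For a unit vector $\mathbf v\in\mathbb R^{d-1}$, let $\nu_{\mathbf v}$ be $\sigma^2$ times the following law of $((z_1,\mathbf z'),y)$. The variables $y$, $z_1$ and $y\mathbf z'$ are independent, $y$ is uniform, and $z_1\sim\mathcal N(0,\sigma^2)$. The vector $y\mathbf z'$ is distributed as $A$ along $\mathbf v$, and as an independent $\mathcal N(\mathbf 0,\varsigma^2\mathbf I)$ on $\mathbf v^\perp$.

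**Lemma 2.4.** *For small $s$, $\nu_{\mathbf v}$ is a core with a witness of cost $2s\sigma^2$.*

*Proof.* It has six Gaussian components, of total mass $\sigma^2$. Their means have norm at most $1$, and their covariances have eigenvalues in $\{\sigma^2,\varsigma^2\}$. For $\mathbf u=(1,\mathbf v)$, the law of $y\,\mathbf u\cdot\mathbf z$ is $A_0*\mathcal N(0,2\sigma^2)$. This is nonpositive with probability at most $3s/2+e^{-s^2/(16\sigma^2)}\le2s$. ∎

**A parity.** Fix an integer $K\ge2$ and put $W=4eK$. Let $r$ be a large even integer, $n=Kr$ and $\sigma=W^{-3r}$. For $\boldsymbol\xi\in\{\pm1\}^n$, write $\chi_T(\boldsymbol\xi)=\prod_{i\in T}\xi_i$. There are $N\le(eK)^r$ sets $T$ of size at most $r$. Define the unit vector
$$\phi(\boldsymbol\xi)=\big(0,\ (\chi_T(\boldsymbol\xi)/\sqrt N)_{|T|\le r}\big)\in\mathbb R^{N+1}.$$
For $S\subseteq[n]$ of even size, let $\nu_S$ be $\sigma^2$ times the law of $(\phi(\boldsymbol\xi)+\sigma\mathbf g,\chi_S(\boldsymbol\xi))$. Here $\boldsymbol\xi$ is uniform and $\mathbf g$ is an independent standard Gaussian. The marginal does not depend on $S$.

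**Lemma 2.5.** *For large $r$, $\nu_S$ is a core with a witness of cost $3\sigma^2e^{-r/(2K)}$.*

*Proof.* The conditions on a core are immediate. The sum $L=\sum_{i\in S}\xi_i$ is even. Consider the polynomial
$$p=\pm\prod_{j\text{ odd},\ |j|<r}(L-j),$$
of degree at most $r$. Within $[-r,r]$, both $p$ and $\chi_S$ change sign whenever $L$ increases by $2$. So we may choose the overall sign to make their signs agree on this range. There, for some $i$,
$$|p|\ge i!\,(r-i)!\ge(r/2e)^r.$$
Everywhere $|p|\le(2n)^r$, so the vector $\hat{\mathbf p}$ of Fourier coefficients has norm at most $(2n)^r$.

Take $\mathbf u=(1,\hat{\mathbf p}/(2n)^r)$. If $|L|\le r$, then $y\,\mathbf u\cdot\phi(\boldsymbol\xi)\ge W^{-r}/\sqrt N\ge W^r\sigma$. By Hoeffding's inequality and the Gaussian tail bound, $\mathbf u$ fails with probability at most $2e^{-r/(2K)}+e^{-W^{2r}/4}$. ∎

**A set cover instance.** The third core is constructed in Appendix A.

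**Proposition 2.6.** *Fix an integer $q\ge4$. Let $k\ge2$ and $S_1,\dots,S_n\subseteq[n]$, with $n$ larger than a computable function of $k$ and $q$. Put $a=n^{-3q}$. In randomized time $n^{O(q)}$, one can construct a measure $\nu$ that, with probability at least $0.99$, is a core with the following properties.*

1. *If there is a cover of size at most $k$, then $\nu$ has a witness of cost $a$.*
2. *If there is no cover of size less than $4k^q$, then every halfspace $h$ has $\mathrm{err}_\nu(h)\ge a^{2/3+9/q}$.*

*The marginal of $\nu$ does not depend on the sets $S_j$.*

### 2.3 Putting things together

*Proof of Theorem 1.3.* The distribution $D_{\nu,a}$ is a mixture of a known distribution and the image of $\nu/|\nu|$. Hence each query to it can be answered by one query to $\nu/|\nu|$ of the same tolerance.

(a) Choose $\lambda<1/3$ as in Corollary 2.3, and use the cores $\nu_{\mathbf v}$ with $a=2s\sigma^2$. Since $3(1-\lambda)>2$, we can fix $s$ so small that $a\le a_0$ and $a^{1-\lambda}\le\sigma^2/4$. This fixes $\epsilon$. The learner then achieves error below $1/4$ on every $\nu_{\mathbf v}/\sigma^2$.

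Let $P_0$ be the same distribution with $A$ replaced by $\mathcal N(0,\varsigma^2)$. Under $P_0$, the label is independent of the example. The divergence $\chi=\chi^2(A,\mathcal N(0,\varsigma^2))$ is finite, because $A$ is a finite mixture of Gaussians of variance $\sigma^2\le\varsigma^2$. It does not depend on $d$.

A random choice gives $2^{\Omega(d^{c/2})}$ unit vectors whose pairwise inner products are at most $d^{-1/2+c/4}$ in absolute value. By Fact 1.6, the correlations of the corresponding distributions are at most $\chi d^{-2+c}$. Lemma 1.5 with $\tau=d^{-1+c}$ gives the claim.

(b) Let $K$ be the largest integer for which $\lambda=1/(15K\ln W)$ satisfies $\lambda(1-1/\kappa)>\delta$. Then $K=\widetilde\Omega_\kappa(1/\delta)$. Use the cores $\nu_S$ with $a=3\sigma^2e^{-r/(2K)}\ge W^{-7r}$. For large $r$,
$$a^{1-\lambda}\le3\sigma^2e^{-r/(2K)+7r/(15K)}\le\sigma^2/4.$$
By Corollary 2.3, the learner achieves error below $1/4$ on every $\nu_S/\sigma^2$.

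Averaging each query over $\mathbf g$ gives an SQ algorithm, with a randomized hypothesis, for the $2^{n-1}$ distributions of $(\boldsymbol\xi,\chi_S(\boldsymbol\xi))$. The functions $f_S=y\chi_S$ are orthonormal, so Lemma 1.5 gives complexity $2^{\Omega(Kr)}$. Since $d/\epsilon\le W^{O_\kappa(r)}$, this is $(d/\epsilon)^{\Omega_\kappa(K/\log K)}$.

(c) Choose $\lambda<1/3$ as in Corollary 2.3, and then $q$ with $1-\lambda>2/3+10/q$. Take an instance of Fact 1.7 with $g(k)=4k^q$. By duplicating sets and elements, we may assume that it has $n$ of each, with $n$ as large as required.

Construct $\nu$ by Proposition 2.6 and run the learner on $D_{\nu,a}$ with $\epsilon=\eta$. Both $d$ and $1/\epsilon$ are polynomial in $n$, with degree independent of $k$. The classifier $h\circ\Psi$ is a halfspace.

If there is a cover of size $k$, then with probability at least $0.65$ its error under $\nu$ is below $a^{2/3+10/q}=n^{-3}a^{2/3+9/q}$. If there is no cover of size less than $4k^q$, then with probability at least $0.99$ its error is at least $a^{2/3+9/q}$. Polynomially many samples distinguish these cases. This is a bounded-error fixed-parameter algorithm for a W[1]-hard problem. The reduction knows the marginal and can hand it to the learner. ∎

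## 3 Learning General Halfspaces to Error $\widetilde O(\mathrm{opt}^\alpha)$

Write $\widehat{\mathbf E}$ and $\widehat{\Pr}$ for empirical averages, and put $\Lambda(F)=\widehat{\mathbf E}[yF(\mathbf x)]$. The algorithm outputs $\mathrm{sign}(\widehat F)$, where $\widehat F$ solves the linear program
$$\text{minimize }\ \widehat{\mathbf E}|F(\mathbf x)|\ \text{ over affine }F\text{ with }\Lambda(F)=1.\tag{LP}$$
If the program is infeasible, it outputs a constant.

**Lemma 3.1** (Optimality). *There are efficiently computable weights $q\in[0,1]$ on the samples, with $q=1$ where $y\widehat F<0$ and $q=0$ where $y\widehat F>0$, such that the following holds. Let $\Lambda(F^*)=1$, let $E$ be the set of samples misclassified by $\mathrm{sign}(F^*)$, and let $\Delta=F^*-\widehat F$. Then*
$$|\Delta|=|F^*|+|\widehat F|\ \text{ on }\{q>0\}\setminus E,\qquad\widehat{\mathbf E}[q|\Delta|]\le2\,\widehat{\mathbf E}[\mathbb 1_E|\Delta|].$$

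*Proof.* Duality gives numbers $\zeta\in[-1,1]$, equal to $\mathrm{sign}(\widehat F)$ wherever $\widehat F\ne0$, with $\widehat{\mathbf E}[\zeta\Delta]=0$ for all $\Delta\in\ker\Lambda$. Set $q=(1-y\zeta)/2$, so that $\widehat{\mathbf E}[qy\Delta]=0$ on $\ker\Lambda$.

On $\{q>0\}\setminus E$ we have $yF^*\ge0\ge y\widehat F$, and hence $y\Delta=|\Delta|=|F^*|+|\widehat F|$. Therefore
$$\widehat{\mathbf E}[q|\Delta|]=\widehat{\mathbf E}[q(|\Delta|-y\Delta)]\le2\widehat{\mathbf E}[\mathbb 1_E|\Delta|].\qquad∎$$

We record some consequences of $D_{\mathbf x}\in\mathcal G_\kappa$. One-dimensional marginals have density $\lesssim e^{-r^2/(2\kappa)}$. Also, if $b_0^2+b_1^2=1$, then
$$\int\mathbb 1\{|b_1r+b_0|\le\rho\}\,e^{-r^2/(2\kappa)}\,dr\lesssim\rho.\tag{1}$$
To see this, we may assume $\rho\le1/2$ and $b_1\ne0$. The interval of integration has length $2\rho/|b_1|$, and if $|b_1|<1/2$ it lies at distance at least $1/(3|b_1|)$ from the origin. In particular,
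$$\Pr\big[|F|\le\rho\|F\|\big]\lesssim\rho\quad\text{for all }F\ne0.\tag{2}$$

We may assume that $\epsilon$ is small. Put $\xi=\epsilon^4$ and draw $O(d/\xi^2)$ samples. By the VC inequality and subgaussian covariance estimation [Ver18], the following hold with probability at least $0.99$.

- **(S1)** Every event determined by $y$ and four linear inequalities in $\mathbf x$ has empirical probability within $\xi$ of its probability.
- **(S2)** $\widehat{\mathbf E}F^2\lesssim\|F\|^2$ for all $F$.

Together with (2), these give $\widehat{\mathbf E}|F|\asymp\|F\|$.

*Proof of Theorem 1.4(a).* Let $\eta=\max(\mathrm{opt},\epsilon^2)$ and $T=\sqrt{2\kappa\ln(1/\eta)}$. We may assume that $\eta$ is below a small constant, since otherwise the claim is trivial.

Moving a threshold of magnitude above $T$ to $\pm T$ changes the error by $O(\eta)$. So there is $f^*(\mathbf x)=\mathbf v\cdot\mathbf x-t$, with $\|\mathbf v\|=1$ and $|t|\le T$, whose set $E$ of misclassified samples has $\widehat{\Pr}(E)\lesssim\eta$. For every unit vector $\mathbf u$, Cauchy–Schwarz gives
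$$\widehat{\mathbf E}[\mathbb 1_E|\mathbf u\cdot\mathbf x|]\lesssim T\,\widehat{\Pr}(E)+\widehat{\Pr}[|\mathbf u\cdot\mathbf x|>2T]^{1/2}\lesssim\eta T.\tag{3}$$
Hence $\Lambda(f^*)\ge\frac12\widehat{\mathbf E}|f^*|$. Put $F^*=\lambda f^*$ with $\lambda=1/\Lambda(f^*)$, so that $1/T\lesssim\lambda\lesssim1$. Since $\widehat{\mathbf E}|\widehat F|\le\widehat{\mathbf E}|F^*|\le2$, both $\|\widehat F\|$ and $\|F^*\|$ are $O(1)$.

Decompose
$$\Delta=F^*-\widehat F=af^*+g,\qquad g(\mathbf x)=b_1\,\mathbf u\cdot\mathbf x+b_0,\qquad\theta=|b_0|+|b_1|,$$
where $\mathbf u\perp\mathbf v$ is a unit vector. Then $|a|\lesssim1$ and $\theta\lesssim T$. From $\Lambda(\Delta)=0$ we also get $|a|=\lambda|\Lambda(g)|\lesssim\theta$. If $\theta=0$, then $\widehat F=F^*$ and we are done. Otherwise, Lemma 3.1 and (3) give
$$\widehat{\mathbf E}[q|\Delta|]\lesssim\eta T\theta.\tag{4}$$

*The lower density bound controls $\theta$.* This step resembles the hinge-loss analysis of [JAA+22]. Choose $I\in\{[1,2],[-2,-1]\}$ and a sign $\iota$ such that $\iota g\ge\theta$ whenever $\mathbf u\cdot\mathbf x\in I$. For a small constant $c$, let
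$$R=\{\mathbf u\cdot\mathbf x\in I,\ 0<\iota f^*<c\theta/T^2\}.$$
Since $\widehat F=(\lambda-a)f^*-g$, we have $\iota\widehat F\le-\theta/2$ on $R$. On $R\setminus E$ the label is $\iota$, so $q=1$ and $|\Delta|\ge\theta/2$ there. By (4) and (S1), $\Pr(R)\lesssim\eta T$.

On $R$ we have $|f^*|\le1/T$, so the density of $(\mathbf v\cdot\mathbf x,\mathbf u\cdot\mathbf x)$ is $\gtrsim e^{-t^2/2}$ there. Thus $\theta\lesssim T^3\eta e^{t^2/2}$. Combining this with $\theta\lesssim T$,
$$\theta e^{-t^2/(2\kappa)}\lesssim T^3Z,\qquad\text{where }Z=e^{-t^2/(2\kappa)}\min(1,\eta e^{t^2/2}).\tag{5}$$
We have $Z\ge\eta$ because $|t|\le T$. We have $Z\le\eta^{1/\kappa}$ because $\min(1,x)\le x^{1/\kappa}$.

*The upper density bound controls the error.* Put $\tau=c(\eta/Z)^{1/3}/T^3$. Consider the samples outside $E$ with $y\widehat F<0$. By (4), those with $|\Delta|>\tau\theta$ have mass
$$\lesssim\eta T/\tau\lesssim T^4\eta^{2/3}Z^{1/3}.$$
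For the others, $|F^*|\le|\Delta|\le\tau\theta$. So they satisfy $|f^*|\lesssim T\tau\theta$ and $|g|\le|\Delta|+|af^*|\lesssim T\tau\theta$. The first bound is at most $1/T$ for small $c$. By the upper density bound, (1) and (5), this region has probability
$$\lesssim e^{-t^2/(2\kappa)}\cdot T\tau\theta\cdot T\tau\lesssim T^5\tau^2Z\le\eta^{2/3}Z^{1/3}.$$
The set $E$, the samples with $\widehat F=0$, and the deviations in (S1) add $O(\eta)$. So the error of $\mathrm{sign}(\widehat F)$ is $\lesssim T^4\eta^{2/3}Z^{1/3}\le T^4\eta^\alpha$. When $\eta=\epsilon^2$, the resulting bound is below $\epsilon$. ∎

Part (b) of Theorem 1.4 is proved in Appendix B.

## 4 Additional Remarks Regarding Theorem 1.3

**Remark 4.1** (Where the loss occurs). The proof above gives error $\widetilde O(\mathrm{opt})+\epsilon$ when the optimal threshold is bounded. Its bound is worst when the Gaussian mass beyond the hyperplane is about $\mathrm{opt}$, which is exactly where Lemma 2.2 places the core. The hard marginals are within total variation distance $\epsilon^{1/\kappa}$ of the Gaussian. Our lower bounds say nothing about the exact Gaussian, consistent with $\alpha(1)=1$.

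**Remark 4.2** (What is not settled). The exponent $\alpha$ is exact for proper polynomial-time learners, under the assumption in Theorem 1.3(c). For proper tester-learners, we only place the optimal exponent in $[3/5,\alpha]$, where $\alpha\to2/3$ as $\kappa\to\infty$. For improper SQ learners of arbitrary polynomial complexity, Theorem 1.3(b) excludes error $\mathrm{opt}^{1-o(1)}+\epsilon$, but not every exponent above $\alpha$.

# Appendix

## A Omitted Proofs for the Set Cover Core

Put $M=n^q$, $H=k^q$ and $\ell=\lceil\log_kn\rceil$. Then $H^\ell\ge M$ and $k^\ell\le n^2$.

### A.1 A Random Graph

Choose $\Gamma:[M]\times[n]\to[M]$ uniformly at random. For $T\subseteq[M]$, let $\partial T$ be the set of $s$ such that $\Gamma(s,j)\in T$ for at least $4H$ indices $j$.

**Lemma A.1.** *With probability at least $0.99$, every point has at most $6n$ preimages under $\Gamma$, and $|\partial T|\le|T|/H$ whenever $|T|\le M/n^3$.*

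*Proof.* By a Chernoff bound, the first property fails with probability at most $M2^{-6n}$.

Suppose the second fails for $T$, which must be nonempty. Put $b=\lceil|T|/H\rceil$. Choose $b$ points of $\partial T$, and enlarge $T$ to size $bH$. Its density $p=bH/M$ is at most $2/n^3$. There are at most $(e/p)^{2bH}$ choices of the two sets. For each, the probability that all $b$ points have $4H$ images in the enlarged set is at most $(np)^{4bH}$. So the failure probability is at most $\sum_{b\ge1}(4e^2/n^2)^{bH}=o(1)$. ∎

Fix such a $\Gamma$.

### A.2 A Weighted System of Inequalities

The unknown vector $\mathbf u$ has coordinates $X_{i,s}$ for $0\le i\le\ell$, coordinates $Y_{i,s,j}$ and $Z_{i,s,e,j}$ for $0\le i<\ell$, and coordinates $P_{e,j}$. Here $s\in[M]$ is a vertex, $e\in[n]$ is an element, and $j\in[n]$ indexes a set. Write $X_\circ=X_{0,1}$. The *flow forms* are the following linear forms, for all indices with $i<\ell$:

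1. $\sum_jZ_{i,s,e,j}-X_{i,s}$
2. $Y_{i,s,j}-Z_{i,s,e,j}$
3. $P_{e,j}-Z_{i,s,e,j}$
4. $Y_{i,s,j}$
5. $X_{i+1,s}-\sum_{(s',j):\,\Gamma(s',j)=s}Y_{i,s',j}$

There are $m=\ell M(2n^2+2n+1)$ of them. Let $\rho$ be the power of two with $1/(8m)<\rho\le1/(4m)$. Then $1/(Mn^3)\le\rho\le1/M$.

An *example* consists of a linear form $z$, a label $y$, a weight $\omega$ and a slack $\theta$. We use the following examples.

| Type | Form | Label | Weight | Slack |
|---|---|---|---|---|
| Root | $X_\circ$ | $+1$ | $\rho^2$ | $\rho$ |
| Switch, for each $e,j$ | $P_{e,j}-\rho X_\circ$ | $+1$ iff $e\in S_j$ | $\rho^2/n^2$ | $\rho$ |
| Exit, for each $s$ | $\rho X_\circ-X_{\ell,s}$ | $+1$ | $\rho^2/M$ | $\rho$ |
| Flow, for each flow form $L$ and $\theta\in\{\rho,2\rho,4\rho,\dots,1\}$ | $L+\theta X_\circ$ | $+1$ | $\theta\rho/m$ | $\theta$ |

Every form has a coefficient vector of norm at most $n$, and $\sum\omega\le\sum\omega/\theta^2\le5$. The sets $S_j$ affect only the labels.

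**Lemma A.2** (Completeness). *If there is a cover of size at most $k$, then some $\mathbf u$ with $\|\mathbf u\|\le n^5$ satisfies $y\,z(\mathbf u)\ge\theta$ on all examples outside a set of weight at most $n^2/M^3$.*

*Proof.* Let $J$ be the cover, and for each $e$ fix $j(e)\in J$ with $e\in S_{j(e)}$. Set $X_{0,s}=\mathbb 1\{s=1\}$ and
$$Y_{i,s,j}=X_{i,s}\mathbb 1\{j\in J\},\qquad Z_{i,s,e,j}=X_{i,s}\mathbb 1\{j=j(e)\},\qquad P_{e,j}=n^2\mathbb 1\{e\in S_j\}.$$
Define $X_{i+1,s}$ so that form 5 vanishes.

All coordinates are nonnegative integers, and $\sum_sX_{i,s}\le k^i\le n^2$. So all flow forms are nonnegative, and
$$\|\mathbf u\|_1\le(2\ell+1)n^2+\ell n^3+n^4\le n^5.$$
Only exit examples with $X_{\ell,s}\ne0$ can fail, and there are at most $n^2$ of them. ∎

**Lemma A.3** (Soundness). *If there is no cover of size less than $4H$, then for every $\mathbf u$, the examples with $y\,z(\mathbf u)\le0$ have weight at least $\rho^2/n^3$.*

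*Proof.* We may assume that the root and all switch examples are satisfied. Scale $\mathbf u$ so that $X_\circ=1$. Then $P_{e,j}<\rho$ whenever $e\notin S_j$. Let $T_\ell=\{s:X_{\ell,s}\ge\rho\}$. If $|T_\ell|>M/n^3$, the exit examples prove the claim.

Otherwise define $T_i=\partial T_{i+1}$. By Lemma A.1, $|T_0|\le|T_\ell|/H^\ell<1$, so $T_0$ is empty. Put $C_0=\{1\}$, and $C_i=[M]\setminus T_i$ for $i\ge1$.

Let $i<\ell$ and $s\in C_i$. Fewer than $4H$ indices $j$ have $\Gamma(s,j)\in T_{i+1}$, so the corresponding sets miss some element $e$. Hence $\Gamma(s,j)\in C_{i+1}$ whenever $e\in S_j$. For this $e$, add form 1, form 2 for each $j$ with $e\in S_j$, and form 3 for the other $j$. The sum is
$$\sum_{j:\,e\in S_j}Y_{i,s,j}+\sum_{j:\,e\notin S_j}P_{e,j}-X_{i,s}.$$
Do this for all $s\in C_i$. Then add form 5 for each vertex of $C_{i+1}$. Finally, add form 4 for each pair $(s,j)$ with $\Gamma(s,j)\in C_{i+1}$ that did not occur in the sums above. All $Y$ terms cancel.

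Summing over $i$ gives a collection of distinct flow forms whose total value is at most
$$\sum_{s\in C_\ell}X_{\ell,s}+\ell Mn\rho-1\le m\rho-1\le-3/4.$$

Let $v_L=\max(0,-L(\mathbf u))$, so that $\sum_Lv_L\ge3/4$. Forms with $v_L<\rho$ contribute at most $1/4$. Hence
$$\sum_{L:\,v_L\ge\rho}\min(v_L,1)\ge1/2.$$
Each form in this sum has a slack $\theta$ with $\frac12\min(v_L,1)\le\theta\le v_L$, and its example with that slack is violated. These examples have total weight at least $\rho/(4m)\ge\rho^2$. ∎

### A.3 Proof of Proposition 2.6

Identify each form with its coefficient vector $\mathbf z$. Put $\bar{\mathbf z}=(0,\mathbf z/n)$ and $\sigma=\theta/n^7$. For each example, $\nu$ has a component $\mathcal N(\bar{\mathbf z},\sigma^2\mathbf I)$ with label $y$, and a component $\mathcal N(-\bar{\mathbf z},\sigma^2\mathbf I)$ with label $-y$. Each has weight $\omega/(2n^{17})$.

The sum in Definition 2.1 is at most $5n^{14}/n^{17}\le1$, so $\nu$ is a core. Its marginal does not depend on the sets.

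For part 1, take the vector $(1,\mathbf u/n^5)$, with $\mathbf u$ from Lemma A.2. On a satisfied example, it has margin at least $\theta/n^6=n\sigma$ at both centers. Its cost is therefore at most
$$n^{-17}\big(n^2/M^3+5e^{-n^2/4}\big)\le M^{-3}=a.$$

For part 2, let $F$ be affine with linear part $(w_1,\mathbf u)$. Consider an example with $y\,z(\mathbf u)\le0$. If $\mathbf x$ is drawn from its positively labeled component, then $\mathbf x-2y\bar{\mathbf z}$ is distributed as its negatively labeled component. Since $F(\mathbf x-2y\bar{\mathbf z})\ge F(\mathbf x)$, at least one of these two points is misclassified. By Lemma A.3,
$$\mathrm{err}_\nu(\mathrm{sign}\,F)\ge\frac{\rho^2}{2n^{20}}\ge M^{-2}n^{-27}=a^{2/3+9/q}.\qquad∎$$

## B Tester-Learner for Nearly Gaussian Marginals

We prove Theorem 1.4(b). Fix an even $m\ge\max(4,1/\delta)$. Let $c_1,c_2$ be small constants and $C_1$ a large one, depending on $\kappa$ and $m$. As before, $\epsilon$ is small and $\xi=\epsilon^4$.

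> **Algorithm 1.** Draw $d^{O(m)}/\xi^2$ samples.
>
> 1. Reject unless $\widehat{\mathbf E}F^2\ge c_1\|F\|^2$ for all affine $F$, and $C_1\|F\|^m-\widehat{\mathbf E}F^m$ is a sum of squares in the coefficients of $F$.
> 2. Solve (LP). If it is infeasible or its value exceeds $2$, accept and output a constant.
> 3. Reject if $\widehat{\Pr}[\widehat F=0]>\xi$. Compute the weights $q$ of Lemma 3.1 and $\beta=\widehat{\mathbf E}q$.
> 4. If $\beta>\epsilon/2$, let $\tau$ be a median of $|\widehat F|$ under the weights $q$. Reject unless $\widehat{\mathbf E}[q\Delta^2]\ge c_2\beta^3\tau^{-2}\|\Delta\|^2$ for all $\Delta\in\ker\Lambda$.
> 5. Accept and output $\mathrm{sign}(\widehat F)$.

Step 3 ensures that $\tau>0$ in Step 4. The tests consist of eigenvalue computations and one semidefinite program of size $d^{O(m)}$.

**Soundness.** Condition (S1) holds with probability at least $0.99$ for every $D$; assume it. Let $f^*\ne0$ define a halfspace of least empirical error $\eta\le\mathrm{opt}+\xi$, and let $E$ be its set of mistakes. If $\eta$ exceeds a small constant, every output is good, so assume that it does not.

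By Step 1 and Hölder's inequality,
$$\widehat{\mathbf E}|F|\asymp\|F\|,\qquad\widehat{\mathbf E}[\mathbb 1_E|F|]\lesssim\eta^{1-1/m}\|F\|.$$
Hence $\Lambda(f^*)\ge\frac12\widehat{\mathbf E}|f^*|$. So $F^*=f^*/\Lambda(f^*)$ is feasible with value at most $2$, and the algorithm does not stop in Step 2. For $\Delta=F^*-\widehat F$, we have $\|\Delta\|\lesssim1$. By Lemma 3.1,
$$\widehat{\mathbf E}[q|\Delta|]\lesssim\eta^{1-1/m}\|\Delta\|.\tag{6}$$

The output has error at most $\beta+2\xi$, so we may assume $\beta>\max(\epsilon/2,4\eta)$. The samples outside $E$ with $|\widehat F|\ge\tau$ then have $q$-mass at least $\beta/4$, and $|\Delta|\ge\tau$ on those with $q>0$. Thus $\Delta\ne0$, and (6) gives
$$\beta\tau\lesssim\eta^{1-1/m}.$$
On the other hand, Step 4, Hölder's inequality and (6) give
$$\beta^3\tau^{-2}\|\Delta\|^2\lesssim\widehat{\mathbf E}[q\Delta^2]\le\big(\widehat{\mathbf E}[q|\Delta|]\big)^{\frac{m-2}{m-1}}\big(\widehat{\mathbf E}\Delta^m\big)^{\frac1{m-1}}\lesssim\eta^{1-2/m}\|\Delta\|^2.$$
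Eliminating $\tau$ yields $\beta^5\lesssim\eta^{3-4/m}$. So the error is $O(\mathrm{opt}^{3/5-\delta})+\epsilon$.

**Completeness.** Let $D_{\mathbf x}\in\mathcal G_\kappa$, and assume (S1) and (S2). The first test of Step 1 and the test of Step 3 pass by (2) and (S1).

Apply Fact 1.8 to $(\mathbf x,1)$ multiplied by an independent random sign. This gives the sum-of-squares certificate for the population. With probability at least $0.99$, the empirical $m$-th moment tensor is within Frobenius distance $1$ of the population tensor. Adding $\|F\|^m$ absorbs this difference, so the second test of Step 1 passes.

It remains to treat Step 4. Let $\Delta\in\ker\Lambda$ have norm $1$. We claim that for all $\tau,\rho>0$,
$$\Pr\big[|\widehat F|\le\tau,\ |\Delta|\le\rho\big]\lesssim\tau\rho.\tag{7}$$
Step 2 gives $\|\widehat F\|\lesssim1$. Since $\Lambda(\widehat F-a\Delta)=1$, we also have $\|\widehat F-a\Delta\|\gtrsim1$ for every real $a$. So $(\widehat F,\Delta)$ is obtained from any orthonormal basis of its span by a matrix with bounded norm and bounded inverse.

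If $\tau$ or $\rho$ exceeds a small constant, (7) follows by applying (2) to the other function. Otherwise, choose the orthonormal basis
$$F_1=\mathbf u_1\cdot\mathbf x,\qquad F_2=b_1\,\mathbf u_2\cdot\mathbf x+b_0,$$
with $\mathbf u_1,\mathbf u_2$ orthonormal and $b_0^2+b_1^2=1$. The event in (7) places $(F_1,F_2)$ in a parallelogram of area $O(\tau\rho)$ inside the disc of radius $1/2$.

If $b_1=0$, this disc has no mass. If $|b_1|\ge1/2$, the density of $(F_1,F_2)$ is bounded everywhere. In the remaining case, its density on the disc is $\lesssim|b_1|^{-1}e^{-1/(18\kappa b_1^2)}\lesssim1$. This proves (7).

Now take $\rho=c\beta/\tau$ for a small constant $c$. By (7) and (S1), the event in (7) has empirical probability at most $\beta/4$. The samples with $|\widehat F|\le\tau$ have $q$-mass at least $\beta/2$. Hence $q$-mass at least $\beta/4$ has $|\Delta|>\rho$, and
$$\widehat{\mathbf E}[q\Delta^2]\ge c^2\beta^3/(4\tau^2).$$
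So Step 4 passes with $c_2=c^2/4$. ∎
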